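\documentclass{article}
\usepackage[paper=a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage{lmodern,amsmath,amsthm,amssymb,booktabs,enumerate,tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\1}{\mathbf{1}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lxi}{\underline{\xi}}

\title{\textbf{On the exact region between the sample versions of
Chatterjee's rank correlation and Spearman's footrule}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

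\begin{abstract}
Chatterjee's rank correlation $\xi$ and Spearman's footrule $\psi$ satisfy $\psi\le\sqrt{\xi}$ for every copula.
We ask which values the corresponding rank statistics $(\xi_n,\psi_n)$ can take on an arbitrary data set of size $n$.
For classical rank correlations, the answer for large $n$ is the copula region.
Here it is a strictly larger convex region, bounded by five segments and a parabolic arc, in which $|\psi|\le(1+\xi)/2$ takes the place of $\psi\le\sqrt\xi$.
The attainable pairs approach this region at the exact rate $1/n$.
More generally, we determine the three-dimensional limit region of the footrule and Chatterjee's statistic in both directions.
The proofs rest on a description of all limits of Chatterjee's statistic along rankings that converge to a given copula.
This description also yields the limit regions with Spearman's rho and Kendall's tau, and it answers a question of Zhang up to an error of order $1/n$.
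\end{abstract}

\section{Introduction}

Write $\Sn$ for the set of permutations of $\{1,\dots,n\}$, where $n\ge2$.
Given data $(X_i,Y_i)_{i\le n}$ without ties, labelled so that $X_1<\dots<X_n$, their \emph{ranking} is the $\pi\in\Sn$ for which $\pi(i)$ is the rank of $Y_i$.
In terms of
\[
T(\pi):=\sum_{i=1}^{n-1}|\pi(i+1)-\pi(i)|,\qquad D(\pi):=\sum_{i=1}^n|\pi(i)-i|,
\]
the sample versions of \emph{Chatterjee's rank correlation} \cite{Cha} and \emph{Spearman's footrule} \cite{DG,GNB} are
\[
\xi_n(\pi):=1-\frac{3T(\pi)}{n^2-1},\qquad \psi_n(\pi):=1-\frac{3D(\pi)}{n^2-1}.
\]
Exchanging the two variables replaces $\pi$ by $\pi^{-1}$, which preserves $\psi_n$ but in general not $\xi_n$.
For the population versions, let $\CC$ be the set of bivariate copulas, which is convex and compact under uniform convergence.
For $C\in\CC$, let $(U,V)\sim C$, let $C^\top$ be the copula of $(V,U)$, and put $h(u,v):=\PP(V\le v\mid U=u)$, a version of $\partial_1C$.
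Then
\begin{equation}\label{eq:pop}
\xi(C)=1-6\int_0^1\!\!\int_0^1h(1-h)\de u\de v,\qquad
\psi(C)=6\int_0^1C(v,v)\de v-2=1-3\,\E|U-V|
\end{equation}
are the limits of $\xi_n$ and $\psi_n$ under i.i.d.\ sampling from $C$, see \cite{Cha,DSS,GNB}.

Rockel \cite{Roc} studied the set of pairs $(\xi(C),\psi(C))$, starting from the fact that $\xi(C)$ is the footrule of two conditionally independent copies of $V$ given $U$.
He proved the sharp inequality $\psi\le\sqrt\xi$, estimated the lower boundary, and showed that $\psi=-\frac12$ requires $\xi\ge\frac12$.
The copula regions of $\xi$ with Spearman's rho, Blest's coefficient and Blomqvist's beta are found in \cite{AR1}, \cite{RocBlest} and \cite{OR}.

Do such inequalities also hold for the numbers that one computes from data?
For classical rank correlations they do, up to an error $O(1/n)$, because a ranking can be identified with a shuffle of the comonotonicity copula $M$; see \cite[Sec.~2.1]{AR2} for a recent use of this fact.
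The identification says nothing about $\xi_n$, since every shuffle has $\xi=1$.
It is known that the minimum of $\xi_n$ is $-\frac12+O(1/n)$, see \cite{Cha} and, for the exact maximum of $T$, \cite{DV}.
The closest work on joint values that we know of is that of Zhang \cite[Sec.~3]{Zha}.
He constructed rankings with small $\xi_n$ and large Spearman's rho, and left the optimal trade-off open.
The joint range of $\xi_n$ and $\psi_n$ does not seem to have been considered.

We show that $\cR_n:=\{(\xi_n(\pi),\psi_n(\pi))\mid\pi\in\Sn\}$ converges to
\begin{equation}\label{eq:Rinf}
\cR_\infty:=\Bigl\{(x,y)\Bigm|-\tfrac12\le x\le1,\ \ \ell(x)\le y\le\tfrac{1+x}2\Bigr\},
\end{equation}
where
\[
\ell(x):=\begin{cases}
-\frac{1+x}2,&-\frac12\le x\le-\frac16,\\[3pt]
\frac34+x-\sqrt{3x+\frac32},&-\frac16\le x\le\frac14,\\[3pt]
-\frac12,&\phantom{-}\frac14\le x\le1.
\end{cases}
\]
Convergence of sets always refers to the Hausdorff distance $d_H$ for the maximum norm.
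For example, $\xi(C)=0$ forces $\psi(C)=0$, whereas $\xi_n\to0$ is compatible with any limit of $\psi_n$ between $\ell(0)\approx-0.475$ and $\frac12$.
Figure~\ref{fig:region} shows $\cR_\infty$.
We obtain it as a projection of the limit region of the triples $(\xi_n(\pi),\xi_n(\pi^{-1}),\psi_n(\pi))$, which we determine as well.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=4.6]
\filldraw[fill=black!10,thick] (1,1)--(-0.5,0.25)--(-0.5,-0.25)
 -- plot[domain=0.3333:0,variable=\t] ({0.75*(1-\t)*(1-\t)-0.5},{0.75*\t*\t-0.5})
 --(1,-0.5)--cycle;
\draw[->] (-0.62,0)--(1.14,0) node[right]{$\xi$};
\draw[->] (0,-0.6)--(0,1.08) node[above]{$\psi$};
\draw[dashed,thick] plot[domain=0:1,variable=\t] ({\t*\t},{\t});
\draw[densely dotted,thick] plot[domain=0:0.3333,variable=\t]
 ({1.5*\t*\t-0.5},{0.375*(1-\t)*(1-\t)-0.5});
\draw[densely dotted,thick] plot[domain=0:0.3333,variable=\t]
 ({1-0.75*(1+\t)*(1+\t)},{1.5*\t*\t-0.5});
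\fill (1,1) circle (0.01) node[right]{\small$(1,1)$};
\fill (-0.5,0.25) circle (0.01) node[left]{\small$(-\frac12,\frac14)$};
\fill (-0.5,-0.25) circle (0.01) node[left]{\small$(-\frac12,-\frac14)$};
\fill (-0.1667,-0.4167) circle (0.01) node[below left]{\small$(-\frac16,-\frac5{12})$};
\fill (0.25,-0.5) circle (0.01) node[below]{\small$(\frac14,-\frac12)$};
\fill (1,-0.5) circle (0.01) node[below]{\small$(1,-\frac12)$};
\end{tikzpicture}
\caption{The limit region $\cR_\infty$ of $(\xi_n,\psi_n)$.
The dashed curve is the upper boundary $\psi=\sqrt\xi$ of the copula region from \cite{Roc}.
The dotted curve is the lower boundary when $\xi_n(\pi)$ is replaced by $\max\{\xi_n(\pi),\xi_n(\pi^{-1})\}$.}
\label{fig:region}
\end{figure}

The gap between rankings and copulas has a simple source.
The neighbouring ranks $\pi(i)$ and $\pi(i+1)$ act as the two copies of $V$ given $U$, but in an arbitrary data set they need not behave independently.
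They may even be countermonotone, which turns the product $h(1-h)$ in \eqref{eq:pop} into a minimum.
We therefore define
\begin{equation}\label{eq:m}
m(C):=\int_0^1\!\!\int_0^1\min\{h,1-h\}\de u\de v,\qquad \lxi(C):=1-6m(C)\le\xi(C).
\end{equation}
The same two integrands appear in Cover and Hart's comparison of the nearest neighbour risk with the Bayes risk \cite{CH}.
The number $m(C)$ is the mean absolute deviation of $V$ from its conditional median, and our main tool is the usual dual form of such a deviation.
A \emph{sign} is a random variable with values in $\{-1,1\}$, and it is \emph{fair} if its mean is zero.

\begin{lemma}[A representation by signs]\label{lem:sign}
For $C\in\CC$, one has $m(C)=\max\E[\eps V]$, where the maximum is over all $(U,V,\eps)$ such that $(U,V)\sim C$ and $\eps$ is a fair sign independent of $U$.
The functional $\lxi$ is convex and lower semicontinuous on $\CC$, with values in $[-\frac12,1]$.
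\end{lemma}

\begin{proof}
We have $\E[\eps V]=\int_0^1\E[\eps\1_{\{V>v\}}]\de v$, and $\E[\eps\mid U]=0$ gives
\[
\E[\eps\1_{\{V>v\}}\mid U]=-\E[\eps\1_{\{V\le v\}}\mid U]\le\min\{h(U,v),1-h(U,v)\}.
\]
Let $Z$ be uniform on $(0,1)$ and independent of $U$, let $V$ be the $Z$-quantile of $h(U,\cdot)$, and let $\eps$ be the sign of $Z-\frac12$.
Then $\{V\le v\}=\{Z\le h(U,v)\}$, and equality holds.
Further, $0\le m(C)=\E[\eps(V-\frac12)]\le\frac14$, and $m$ is concave by \eqref{eq:m}.
If $C_k\to C$, every weak limit point of maximizing vectors for $C_k$ is admissible for $C$, so $\limsup_km(C_k)\le m(C)$.
\end{proof}

Apply the lemma to $C$ and $C^\top$, and draw the two signs conditionally independently given $(U,V)$.
This gives a vector $(U,V,\eps,\eta)$ with fair signs $\eps$ and $\eta$, independent of $U$ and of $V$ respectively, such that $\E[\eps V]=m(C)$ and $\E[\eta U]=m(C^\top)$.
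We call it an \emph{optimal vector} for $C$.

Section~\ref{sec:upper} identifies the limits of $\xi_n$ along convergent rankings and derives the upper boundary, together with the regions for Spearman's rho and Kendall's tau.
Section~\ref{sec:lower} determines the lower boundary and gives bounds for fixed $n$.
Two approximation lemmas are proved in the appendix.

\section{Limit values and upper boundary}\label{sec:upper}

For $\pi_n\in\Sn$, write $\pi_n\to C$ if the uniform distribution on the points $(i/n,\pi_n(i)/n)$ converges weakly to the distribution given by $C$.
This is the permuton convergence of \cite{HKMRS}, and it implies $\psi_n(\pi_n)\to\psi(C)$.
That the population coefficient $\xi$ can jump up to $1$ under arbitrarily small perturbations of $C$ is well known, see \cite{BD}.
The statistic can also jump down, and the following theorem says exactly how far.

\begin{theorem}[Limit values of Chatterjee's statistic]\label{thm:limits}
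Let $C\in\CC$ and $x,x'\in\mathbb R$.
There are rankings $\pi_n\to C$ with $\xi_n(\pi_n)\to x$ and $\xi_n(\pi_n^{-1})\to x'$ if and only if
\begin{equation}\label{eq:rect}
\lxi(C)\le x\le1\qquad\text{and}\qquad\lxi(C^\top)\le x'\le1.
\end{equation}
Condition \eqref{eq:rect} is also necessary for convergence along a subsequence of sample sizes.
\end{theorem}

\begin{proof}
\emph{Necessity.}
The copulas $C_{\pi_n}$ from Lemma~\ref{lem:smooth} converge to $C$ and satisfy $\lxi(C_{\pi_n})\le\xi_n(\pi_n)+4/n$.
Lower semicontinuity yields $\lxi(C)\le x$, and $x\le1$ is clear.
The same argument applies to $x'$.

\emph{Sufficiency.}
Let $(U_i,V_i,\eps_i,\eta_i)_{i\ge1}$ be i.i.d.\ copies of an optimal vector.
Fix a realization whose empirical distributions converge weakly to the law of that vector.
Fix also $k\ge1$ and divide $[0,1]$ into $k$ intervals of equal length.
Group the indices $i\le n$ into \emph{columns} according to the interval containing $U_i$, and into \emph{rows} according to the interval containing $V_i$.
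Let $a(1),\dots,a(n)$ list the indices column by column from left to right, in any order within each column.
Let $b(1),\dots,b(n)$ list them row by row from bottom to top in the same way, and put $\pi:=b^{-1}\circ a$.
Every row and column has $n/k+o(n)$ elements.
Hence, uniformly in $i$, $a$ and $b$,
\begin{equation}\label{eq:close}
|a^{-1}(i)/n-U_i|\le1/k+o(1),\qquad|b^{-1}(i)/n-V_i|\le1/k+o(1).
\end{equation}
It follows that $T(\pi)/n^2$ and $T(\pi^{-1})/n^2$ are within $2/k+o(1)$ of
\[
\theta(a):=\frac1n\sum_{j<n}|V_{a(j+1)}-V_{a(j)}|
\qquad\text{and}\qquad
\theta'(b):=\frac1n\sum_{j<n}|U_{b(j+1)}-U_{b(j)}|,
\]
respectively.
The first quantity depends only on $a$ and the second only on $b$, so we can adjust them separately.

Sorting each column by $V_i$ gives $\theta(a)\le2k/n$.
For the other extreme, recall that $\eps$ is fair and independent of $U$, so the numbers of positive and negative $\eps_i$ in a column differ by $o(n)$.
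We can thus choose $a$ with $\eps_{a(j+1)}=-\eps_{a(j)}$ for all but $o(n)$ values of $j$.
Whenever the signs alternate,
\[
|V_{a(j+1)}-V_{a(j)}|\ge\eps_{a(j)}V_{a(j)}+\eps_{a(j+1)}V_{a(j+1)},
\]
so this choice gives $\theta(a)\ge\frac2n\sum_{i\le n}\eps_iV_i-o(1)=2m(C)-o(1)$.
The two lists are connected by swaps of neighbours within columns, and each swap changes $\theta$ by at most $2/n$.
Since $0\le\frac{1-x}3\le2m(C)$, some list satisfies $\theta(a)=\frac{1-x}3+o(1)$.
Likewise, some $b$ satisfies $\theta'(b)=\frac{1-x'}3+o(1)$.
Then $\xi_n(\pi)$ and $\xi_n(\pi^{-1})$ are within $6/k+o(1)$ of $x$ and $x'$.
Finally, let $k=k(n)$ tend to infinity sufficiently slowly.
The graph of $\pi$ consists of the points $(a^{-1}(i),b^{-1}(i))$, so the resulting rankings converge to $C$ by \eqref{eq:close}.
\end{proof}

The theorem turns our question into one about copulas.
Define
\begin{align*}
\cS_n&:=\{(\xi_n(\pi),\xi_n(\pi^{-1}),\psi_n(\pi))\mid\pi\in\Sn\},\\
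\cS&:=\{(x,x',\psi(C))\mid C\in\CC,\ \lxi(C)\le x\le1,\ \lxi(C^\top)\le x'\le1\}.
\end{align*}

\begin{corollary}\label{cor:S}
The set $\cS$ is compact and convex, and $\cS_n\to\cS$.
Every point of $\cS_n$ lies within distance $4/n$ of $\cS$.
\end{corollary}

\begin{proof}
Compactness and convexity follow from Lemma~\ref{lem:sign}, as $\psi$ is affine and continuous.
The distance bound follows from Lemma~\ref{lem:smooth}.
By Theorem~\ref{thm:limits}, the $1$-Lipschitz functions $\operatorname{dist}(\cdot,\cS_n)$ tend to zero pointwise on the compact set $\cS$, hence uniformly.
\end{proof}

Many extremal copulas below are of the following kind.
Let $f_+,f_-:(0,1)\to[0,1]$ be piecewise monotone with at most four pieces each.
Let $U$ be uniform and $\eps$ an independent fair sign.
If $V:=f_\eps(U)$ is uniform, we call the copula $C$ of $(U,V)$ a \emph{two-branch copula}.
Here $h(u,v)=\frac12$ for $v$ between $f_-(u)$ and $f_+(u)$, and $h\in\{0,1\}$ elsewhere, so
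\begin{equation}\label{eq:two}
m(C)=\frac12\int_0^1|f_+(u)-f_-(u)|\de u.
\end{equation}

\begin{theorem}[Largest footrule]\label{thm:upper}
For $x,x'\in[-\frac12,1]$,
\[
\max\{y\mid(x,x',y)\in\cS\}=\frac{1+\min\{x,x'\}}2.
\]
\end{theorem}

\begin{proof}
An optimal vector satisfies $\E[\eps U]=0$, hence $m(C)=\E[\eps(V-U)]\le\E|V-U|$.
This reads $\psi(C)\le(1+\lxi(C))/2$, and the same holds with $\lxi(C^\top)$.
For $c\in[0,1]$, let
\begin{equation}\label{eq:phi}
\phi_c(u):=(c-u)\1_{\{u<c\}}+u\1_{\{u\ge c\}}.
\end{equation}
This is a measure-preserving involution, so the branches $f_+(u)=u$ and $f_-=\phi_c$ define a symmetric copula $C$.
By \eqref{eq:two}, $m(C)=\E|U-V|=c^2/4$.
Thus equality holds, and $\lxi(C)=\lxi(C^\top)=1-\frac32c^2$ covers $[-\frac12,1]$.
\end{proof}

The same approach handles Spearman's rho and Kendall's tau.
With $I(\pi)$ the number of inversions of $\pi$, their sample versions are
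\[
\rho_n(\pi):=1-\frac{6\sum_i(\pi(i)-i)^2}{n(n^2-1)},\qquad\tau_n(\pi):=1-\frac{4I(\pi)}{n(n-1)}.
\]
If $\pi_n\to C$, they converge to $\rho(C)=12\iint C-3=1-6\,\E(U-V)^2$ and to $\tau(C)$, where $(1-\tau(C))/2$ is the probability that two independent draws from $C$ are discordant.

Let $g:[0,1]\to[0,\infty)$ be $1$-Lipschitz with $g(0)=g(1)=0$.
Then $v\mapsto v\mp g(v)$ are two distribution functions whose average is uniform.
Denote their quantile functions by $Q_\pm$.
The branches $Q_\pm(u)$ and $Q_\pm(1-u)$ give the two-branch copulas
\begin{equation}\label{eq:Cg}
C_g^\uparrow(u,v):=\frac12\sum_\pm\min\{u,v\mp g(v)\},\qquad
C_g^\downarrow(u,v):=\frac12\sum_\pm\bigl(u+v\mp g(v)-1\bigr)_+,
\end{equation}
and $m(C_g^\uparrow)=m(C_g^\downarrow)=\int_0^1g$.

\begin{theorem}[Limit regions with Spearman's rho and Kendall's tau]\label{thm:rho}
For $x\in[-\frac12,1]$, put
\[
\overline\rho(x):=1+x-\Bigl(\frac{1+2x}3\Bigr)^{3/2},\qquad\overline\tau(x):=\frac{2+x}3.
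\]
For $\kappa\in\{\rho,\tau\}$, the sets $\{(\xi_n(\pi),\kappa_n(\pi))\mid\pi\in\Sn\}$ converge to
\[
\{(x,y)\mid-\tfrac12\le x\le1,\ |y|\le\overline\kappa(x)\}.
\]
Moreover, for each fixed $x\in(-\frac12,1)$,
\begin{equation}\label{eq:zhang}
\max\{|\rho_n(\pi)|\mid\pi\in\Sn,\ \xi_n(\pi)<x\}=\overline\rho(x)+O(1/n).
\end{equation}
\end{theorem}

\begin{proof}
Every sequence of rankings of growing size has a subsequence converging to a copula.
By Theorem~\ref{thm:limits}, the sets therefore converge to $\{(x,\kappa(C))\mid C\in\CC,\ \lxi(C)\le x\le1\}$.
The class $\{C\mid\lxi(C)\le x\}$ is convex and invariant under $V\mapsto1-V$, which changes the sign of $\kappa$.
Its image under the continuous map $\kappa$ is thus a symmetric interval, and it remains to find the maximum.

Write $x=1-6c(1-c)$ with $c\in[0,\frac12]$, and put $g_c(v):=\min\{v,1-v,c\}$.
Then $\int g_c=c(1-c)$, so $\lxi(C_{g_c}^\uparrow)=x$.
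Now let $\lxi(C)\le x$ and $g(v):=\int_0^1\min\{h,1-h\}\de u$.
We have $g(v)\le\min\{v,1-v\}$ and $\int g\ge\int g_c$.
Let $\eps$ be the sign constructed in Lemma~\ref{lem:sign}.
Given $\eps=\pm1$, the variable $U$ is uniform and $V$ has distribution function $v\mp g(v)$.
The Fr\'echet bound gives $C\le C_g^\uparrow$, and integrating \eqref{eq:Cg} yields
\[
\rho(C)\le\rho(C_g^\uparrow)=1-6\int_0^1g^2.
\]
Since $g\le g_c$ wherever $g_c<c$, we have $g^2-g_c^2\ge2g_c(g-g_c)\ge2c(g-g_c)$.
Hence $\int g^2\ge\int g_c^2=c^2-\frac43c^3$, that is,
\[
\rho(C)\le\rho(C_{g_c}^\uparrow)=1-6c^2+8c^3=\overline\rho(x).
\]

For Kendall's tau, the inequality $D\le2I$ of Diaconis and Graham \cite{DG} gives $\tau\le(1+2\psi)/3$ in the limit.
So $\tau(C)\le\overline\tau(x)$ by Theorem~\ref{thm:upper}.
For equality, note that $C_{g_c}^\uparrow$ is the copula of $(U,U+c\eps)$, with $\eps$ a fair sign independent of $U$.
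Two independent draws are discordant exactly when their signs differ and the draw with positive sign lies to the left of the other by less than $2c$.
This has probability $\frac12(2c-2c^2)$, so $\tau(C_{g_c}^\uparrow)=1-2c(1-c)=\overline\tau(x)$.

The function $\overline\rho$ is increasing and $1$-Lipschitz, so the upper bound in \eqref{eq:zhang} follows from Lemma~\ref{lem:smooth}.
For the lower bound, apply Lemma~\ref{lem:branch} to the copula $C_{g_c}^\uparrow$ with $\lxi=x-K/n$, where $K$ is a sufficiently large constant.
\end{proof}

\begin{remark}
\leavevmode
\begin{enumerate}[(a)]
\item The maximum in \eqref{eq:zhang} is the one asked for in \cite[Sec.~3]{Zha}.
The rankings given there reach $1-\sqrt{2/27}\,(1-x)^{3/2}$, which is about $0.728$ at $x=0$.
The optimal limit is $\overline\rho(0)=1-3^{-3/2}\approx0.808$.
\item From \eqref{eq:Cg} one finds $\psi(C_g^\uparrow)=1-3\int g=(1+\lxi(C_g^\uparrow))/2$.
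By Lemma~\ref{lem:branch}, the upper boundaries for $\psi$, $\rho$ and $\tau$ are therefore approached simultaneously by the data
\[
X_i=i,\qquad Y_i=i/n+c\,(-1)^i,\qquad0\le c\le\tfrac12,
\]
a linear trend with a seasonal component of period two.
\item The Fr\'echet copulas $(1-\alpha)uv+\alpha\min\{u,v\}$, which attain $\psi=\sqrt\xi$ in \cite[Thm.~2.1]{Roc}, remain extremal for $\alpha\ge\frac12$.
For these, $\min\{h,1-h\}=|h-\1_{\{u\le v\}}|$, so $\psi=\alpha$ and $\lxi=2\alpha-1$, whereas $\xi=\alpha^2$.
\end{enumerate}
\end{remark}

\section{Lower boundary}\label{sec:lower}

On the lower boundary, the two directions of Chatterjee's statistic interact.
In Section~\ref{sec:three}, we introduce the sign of $V-U$ as a third sign and show that only the three pairwise correlations of the signs matter.
Section~\ref{sec:closed} solves the resulting problem in the two planar cases, and Section~\ref{sec:finite} returns to fixed $n$.
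Throughout, we use the coordinates
\begin{equation}\label{eq:coord}
p:=\frac{1+2x}3,\qquad p':=\frac{1+2x'}3,\qquad q:=\frac{1+2y}3,
\end{equation}
which map $[-\frac12,1]$ onto $[0,1]$.

\subsection{A reduction to three parameters}\label{sec:three}

Consider signs $\alpha,\beta$ with
\begin{equation}\label{eq:moments}
\E[\alpha\beta]=r,\qquad\E\alpha=-s,\qquad\E\beta=t.
\end{equation}
Their law is $\PP(\alpha=i,\beta=j)=\frac14(1-is+jt+ijr)$ for $i,j=\pm1$.
Such signs therefore exist if and only if $(r,s,t)$ lies in the tetrahedron
\[
\Delta:=\{(r,s,t)\mid|s+t|\le1-r,\ |s-t|\le1+r\},
\]
which is invariant under permutations of the coordinates.
Put
\[
G(r,s,t):=\tfrac12\bigl((1-r)^2+(t-s)^2\bigr).
\]

\begin{lemma}[Two signs and a uniform variable]\label{lem:two}
Let $\alpha,\beta$ satisfy \eqref{eq:moments} and let $A,B\in\mathbb R$.
The pair $(\alpha,\beta)$ can be coupled with a uniform variable $W$ on $[-\frac12,\frac12]$ such that
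\[
1-4\E[\alpha W]\le A\qquad\text{and}\qquad1-4\E[\beta W]\le B
\]
if and only if $B\ge t^2$ and $A\ge\max\{s^2,G(r,s,t)-B\}$.
\end{lemma}

\begin{proof}
An event $E$ of probability $P$ satisfies $8\,|\E[W\1_E]|\le1-(1-2P)^2$, with equality if $E$ is an upper or lower tail of $W$.
Since $\E[\alpha W]=2\E[W\1_{\{\alpha=1\}}]$, and likewise for $\beta$,
\begin{equation}\label{eq:single}
1-4\E[\alpha W]\ge s^2,\qquad1-4\E[\beta W]\ge t^2.
\end{equation}
The events $E_\pm:=\{\alpha=\beta=\pm1\}$ have probabilities $P_\pm=\frac14(1+r\pm(t-s))$, and $\alpha+\beta=2\,\1_{E_+}-2\,\1_{E_-}$.
Hence
\begin{equation}\label{eq:sum}
2-4\E[(\alpha+\beta)W]\ge(1-2P_+)^2+(1-2P_-)^2=G(r,s,t)=:G.
\end{equation}
This proves necessity.

For sufficiency, assign consecutive intervals of $[-\frac12,\frac12]$, of the appropriate lengths, to the outcomes $(-,-)$, $(-,+)$, $(+,-)$, $(+,+)$ of $(\alpha,\beta)$, in this order.
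Then \eqref{eq:sum} and the first inequality in \eqref{eq:single} are equalities, so
\[
(1-4\E[\alpha W],\ 1-4\E[\beta W])=(s^2,G-s^2).
\]
In particular, $G\ge s^2+t^2$.
Exchanging the two middle outcomes gives the pair $(G-t^2,t^2)$.
Mixtures of the two couplings give every pair $(A_0,G-A_0)$ with $s^2\le A_0\le G-t^2$.
The choice $A_0=\min\{A,G-t^2\}$ satisfies $A_0\le A$ and $G-A_0\le B$.
\end{proof}

For $p,p'\in[0,1]$, define the convex function
\[
F(r,s,t):=\max\{s^2,\,G(r,s,t)-p\}+\max\{r^2,\,G(s,r,t)-p'\}
\]
and set
\begin{equation}\label{eq:Lambda}
\Lambda(p,p'):=\tfrac12\min\bigl\{F(r,s,t)\bigm|(r,s,t)\in\Delta,\ t^2\le\min\{p,p'\}\bigr\}.
\end{equation}

\begin{theorem}[Limit region for both directions]\label{thm:S}
In the coordinates \eqref{eq:coord}, the limit $\cS$ of the sets $\cS_n$ is given by
\[
p,p'\in[0,1],\qquad\Lambda(p,p')\le q\le\frac{1+\min\{p,p'\}}2.
\]
\end{theorem}

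\begin{proof}
The upper bound and its attainment are Theorem~\ref{thm:upper}.
As $\cS$ is convex, it suffices to show that $\Lambda(p,p')$ is the smallest possible value of $q$.

\emph{The bound.}
Let $(x,x',y)\in\cS$ arise from $C$, and let $(U,V,\eps,\eta)$ be an optimal vector.
Let $\sigma$ be a sign with $\sigma(V-U)=|V-U|$, and put
\[
W:=\eta(V-\tfrac12),\quad W':=\eps(U-\tfrac12),\quad
\alpha:=\sigma\eta,\quad\beta:=\eps\eta,\quad\alpha':=-\alpha\beta.
\]
Since $\eta$ is independent of $V$ and $\eps$ is independent of $U$, both $W$ and $W'$ are uniform on $[-\frac12,\frac12]$.
Moreover,
\begin{equation}\label{eq:ident}
\E[\beta W]=\E[\eps V],\qquad\E[\beta W']=\E[\eta U],\qquad\alpha W+\alpha'W'=\sigma(V-U).
\end{equation}
Thus $1-4\E[\beta W]=1-4m(C)=\frac13(1+2\lxi(C))\le p$, and similarly $1-4\E[\beta W']\le p'$.
The numbers $A:=1-4\E[\alpha W]$ and $A':=1-4\E[\alpha'W']$ satisfy
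\[
A+A'=2-4\,\E|U-V|=2q.
\]
Define $(r,s,t)\in\Delta$ by \eqref{eq:moments}.
The pair $(\alpha',\beta)$ then satisfies \eqref{eq:moments} with $r$ and $s$ exchanged.
Applying Lemma~\ref{lem:two} to both pairs gives $t^2\le\min\{p,p'\}$ and $A+A'\ge F(r,s,t)$.
Hence $q\ge\Lambda(p,p')$.

\emph{Attainment.}
Take a minimizer $(r,s,t)$ in \eqref{eq:Lambda}, signs $\alpha,\beta$ satisfying \eqref{eq:moments}, and $\alpha':=-\alpha\beta$.
Apply Lemma~\ref{lem:two} to $(\alpha,\beta)$ and to $(\alpha',\beta)$, drawing the two uniform variables $W,W'$ conditionally independently given $(\alpha,\beta)$.
This yields
\[
1-4\E[\beta W]\le p,\qquad1-4\E[\beta W']\le p',\qquad2-4\E[\alpha W+\alpha'W']\le2\Lambda(p,p').
\]
Let $\eta$ be a fair sign independent of $(\alpha,\beta,W,W')$, and set
\[
\eps:=\beta\eta,\qquad\sigma:=\alpha\eta,\qquad U:=\tfrac12+\eps W',\qquad V:=\tfrac12+\eta W.
\]
Then $\eps$ is also a fair sign independent of $(\alpha,\beta,W,W')$.
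The laws of $W$ and $W'$ are symmetric, so $U$ is uniform given $\eps$, and $V$ is uniform given $\eta$.
Let $C$ be the copula of $(U,V)$.
The identities \eqref{eq:ident} hold again, so Lemma~\ref{lem:sign} gives $\lxi(C)\le x$ and $\lxi(C^\top)\le x'$.
Therefore $(x,x',\psi(C))\in\cS$.
Since $|V-U|\ge\sigma(V-U)$, this point has $q\le\Lambda(p,p')$, and equality follows from the first part.
\end{proof}

\subsection{Closed-form boundaries}\label{sec:closed}

Chatterjee \cite{Cha} suggested $\max\{\xi_n(\pi),\xi_n(\pi^{-1})\}$ as a symmetric coefficient.
Let $\cR_n^{\mathrm{sym}}$ be defined like $\cR_n$, with this coefficient in place of $\xi_n(\pi)$.

\begin{theorem}[Limit regions in the plane]\label{thm:plane}
The sets $\cR_n$ converge to the region $\cR_\infty$ in \eqref{eq:Rinf}.
The sets $\cR_n^{\mathrm{sym}}$ converge to the region obtained from \eqref{eq:Rinf} by replacing $\ell$ with
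\[
\ell^{\mathrm{sym}}(x):=\begin{cases}
\frac14\bigl(x-\sqrt{3+6x}\bigr),&-\frac12\le x\le-\frac13,\\[3pt]
3-2x-2\sqrt{3-3x},&-\frac13\le x\le\frac14,\\[3pt]
-\frac12,&\phantom{-}\frac14\le x\le1.
\end{cases}
\]
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:S}, the limits are the images of $\cS$ under the maps sending $(x,x',y)$ to $(x,y)$ and to $(\max\{x,x'\},y)$.
Increasing $x$ or $x'$ up to $1$ does not leave $\cS$, so these images are the sections $x'=1$ and $x'=x$.
By Theorem~\ref{thm:S}, we have to compute $\Lambda(p,1)$ and $\Lambda(p,p)$.

For $p'=1$, we have $F(r,s,t)\ge r^2+(\frac12(1-r)^2-p)_+$, with equality at the feasible points $(r,0,0)$, $|r|\le1$.
The right-hand side equals $r^2$ for $1-\sqrt{2p}\le r\le1$, and $\frac32(r-\frac13)^2+\frac13-p$ for smaller $r$.
It is thus minimal at $r=\min\{\frac13,(1-\sqrt{2p})_+\}$, and
\begin{equation}\label{eq:L1}
2\Lambda(p,1)=\begin{cases}
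\frac13-p,&p\le\frac29,\\[2pt]
(1-\sqrt{2p})_+^2,&p\ge\frac29.
\end{cases}
\end{equation}
Substituting \eqref{eq:coord} gives $\ell$.

For $p'=p$, problem \eqref{eq:Lambda} is convex and symmetric in $r$ and $s$, so we may assume $r=s$.
Then $\Lambda(p,p)$ is the minimum of
\[
H(r,t):=\max\{r^2,\,G(r,r,t)-p\}
\]
over $(r,r,t)\in\Delta$ with $t^2\le p$.
There are three cases.
\begin{enumerate}[(i)]
\item If $p\ge\frac12$, then $H(0,0)=0$, so $\Lambda(p,p)=0$.
\item If $\frac19\le p\le\frac12$, let $\lambda:=\sqrt{2-2p}-1\in[0,\frac13]$, which solves $\frac12(1-\lambda)^2-p=\lambda^2$.
For $r\le\lambda$ we have $G(r,r,t)-p\ge\lambda^2$, and otherwise $r^2\ge\lambda^2$.
So $H\ge\lambda^2$, with equality at the feasible point $r=t=\lambda$.
\item If $p\le\frac19$, let $w:=\sqrt p$ and $\lambda:=\frac{1-w}2\ge w$.
At $(r,t)=(\lambda,w)$, the convex function $G(r,r,t)$ has the value $\lambda^2+p$ and the gradient $(-2w,\,w-\lambda)$, whose entries are non-positive.
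Hence $G(r,r,t)-p\ge\lambda^2$ whenever $r\le\lambda$ and $t\le w$.
Again $H\ge\lambda^2$ on the feasible set, with equality at the feasible point $(\lambda,w)$.
\end{enumerate}
In the last two cases $\Lambda(p,p)=\lambda^2$, and substituting \eqref{eq:coord} gives $\ell^{\mathrm{sym}}$.
\end{proof}

The two junctions of $\ell^{\mathrm{sym}}$ belong to the $2\times2$ and $3\times3$ checkerboard copulas that spread their mass evenly over the off-diagonal cells.
These have $(\lxi,\psi)=(\frac14,-\frac12)$ and $(-\frac13,-\frac13)$, respectively.
The first is also the copula that minimizes $\xi$ under $\psi=-\frac12$, see \cite[Thm.~3.4]{Roc}.
Table~\ref{tab:compare} contrasts some extremal values for copulas and for rankings.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
&Copulas&Rankings, $n\to\infty$\\
\midrule
Range of $\psi$ at $\xi=0$&$\{0\}$&$[-0.475,\,0.5]$\\
Maximum of $\psi-\xi$&$0.25$&$0.75$\\
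Minimum of $\xi$ at $\psi=-0.5$&$0.5$&$0.25$\\
Maximum of $\rho$ at $\xi=0.3$&$0.7$&$0.911$\\
\bottomrule
\end{tabular}
\caption{Extremal values over the copula regions from \cite{AR1,Roc} and over the limit regions from Theorems~\ref{thm:rho} and~\ref{thm:plane}, rounded to three decimals.}
\label{tab:compare}
\end{table}

\subsection{Bounds for fixed sample size}\label{sec:finite}

We do not list the finite sets $\cR_n$ point by point, but we can determine their distance from $\cR_\infty$ up to a constant factor.
The proof supplies explicit rankings near every point of the region.

\begin{theorem}[Rate of convergence]\label{thm:rate}
There is an absolute constant $K$ such that, for all $n\ge2$,
\[
\frac3{n+1}\le d_H(\cR_n,\cR_\infty)\le\frac Kn.
\]
\end{theorem}

\begin{proof}
The lower bound holds because $T\ge n-1$, that is, $\xi_n\le1-\frac3{n+1}$.
By Corollary~\ref{cor:S}, $\cR_n$ lies within $4/n$ of $\cR_\infty$.
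For the reverse approximation, we first realize three boundary arcs of $\cR_\infty$ as values $(\lxi(C),\psi(C))$ of two-branch copulas.
\begin{enumerate}[(i)]
\item \emph{The graph of $\ell$ over $[-\frac12,\frac14]$.}
Take $C_g^\downarrow$ with $g(v)=\min\{v,1-v,\frac r2+|v-\frac12|\}$ and $r\in[0,1]$.
By \eqref{eq:Cg}, $2C_g^\downarrow(v,v)=2v-1+\max\{|2v-1|,g(v)\}$.
In the coordinates \eqref{eq:coord}, and with $z=|v-\frac12|$, we obtain
\begin{align*}
p&=1-4\int_0^1g=8\int_0^{1/2}\bigl(\tfrac{1-r}2-2z\bigr)_+\de z=\tfrac12(1-r)^2,\\
q&=2\int_0^1\bigl(g(v)-|2v-1|\bigr)_+\de v=4\int_0^{1/2}\bigl(\min\{\tfrac12-3z,\tfrac r2-z\}\bigr)_+\de z.
\end{align*}
Thus $2q=r^2$ for $r\le\frac13$ and $2q=\frac13-p$ for $r\ge\frac13$, which is the curve \eqref{eq:L1}.
\item \emph{The side $x=-\frac12$.}
Take $f_-=\phi_c/2$ and $f_+=(1+\phi_c)/2$, with $\phi_c$ from \eqref{eq:phi}.
Then $m=\frac14$, and $\psi$ moves continuously from $\frac14$ at $c=0$ to $-\frac14$ at $c=1$.
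\item \emph{The side $y=-\frac12$.}
Let $\chi_c(u):=\frac12\1_{\{u<1/2\}}+((u+c)\bmod\frac12)$, and take $f_+=\chi_0$ and $f_-=\chi_c$ with $c\in[0,\frac14]$.
Both branches preserve Lebesgue measure and exchange the two halves of the unit interval, so $\psi=-\frac12$.
By \eqref{eq:two}, $\lxi=1-6c(1-2c)$, which covers $[\frac14,1]$.
\end{enumerate}
The remaining boundary of the convex set $\cR_\infty$ consists of two segments issuing from $(1,1)$.
Hence every $(x,y)\in\cR_\infty$ satisfies $(1-x,1-y)=\lambda^2(1-x_0,1-y_0)$ for some $\lambda\in[0,1]$ and some $(x_0,y_0)$ on one of the three arcs.
Take the ranking of size $N=\max\{1,\lceil\lambda n\rceil\}$ that Lemma~\ref{lem:branch} provides for $(x_0,y_0)$, and extend it by $\pi(i)=i$ for $N<i\le n$.
The extension preserves $D$ and changes $T$ by $O(n)$.
So $T(\pi)=\frac{1-x}3n^2+O(n)$ and $D(\pi)=\frac{1-y}3n^2+O(n)$, with absolute constants.
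\end{proof}

The two slanted sides of $\cR_\infty$ have exact counterparts for permutations, in the spirit of the inequalities in \cite{DG}.

\begin{proposition}[Inequalities for every sample size]\label{prop:DG}
Every $\pi\in\Sn$ satisfies
\begin{equation}\label{eq:DG}
T(\pi)-(n-1)\le2D(\pi)\le\lfloor4n^2/3\rfloor-T(\pi).
\end{equation}
The first inequality is attained for every $n$, and the second whenever $n\equiv2\pmod6$.
In particular,
\[
-\frac{1+\xi_n}2-\frac2{n^2-1}\le\psi_n\le\frac{1+\xi_n}2+\frac3{2(n+1)}.
\]
\end{proposition}

\begin{proof}
Summing $|\pi(i+1)-\pi(i)|\le|\pi(i+1)-i-1|+1+|\pi(i)-i|$ gives the first inequality, and the identity attains it.

For the second, let $L_i$ be the sum of the three mutual distances of $\pi(i)$, $\pi(i+1)$ and $i+\frac12$.
We have $2|\pi(i)-i|\le|\pi(i)-i+\frac12|+|\pi(i)-i-\frac12|$, with equality unless $\pi(i)=i$.
Therefore
\[
T+2D\le n+\pi(1)-\pi(n)+\sum_{i<n}L_i.
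\]
Let $\delta(z)$ be the distance of $z$ from an interval $[a,b]$.
As $L_i$ is twice the range of its three points,
\[
L_i\le2\bigl(b-a+\delta(\pi(i))+\delta(\pi(i+1))+\delta(i+\tfrac12)\bigr).
\]
Equality holds if the smallest point is at most $a$, the middle one lies in $[a,b]$, and the largest is at least $b$.
Using also $\pi(1)-\pi(n)\le b-a+2\delta(\pi(1))+2\delta(\pi(n))$, we get
\begin{equation}\label{eq:dual}
T+2D\le n+(2n-1)(b-a)+4\sum_{j=1}^n\delta(j)+2\sum_{i=1}^{n-1}\delta(i+\tfrac12).
\end{equation}
Let $k=\lfloor n/3\rfloor$.
If $n=3k$, take $[a,b]=[k+\frac12,2k+\frac12]$.
The two sums are then $k^2$ and $k(k-1)$, and the right-hand side of \eqref{eq:dual} is $4n^2/3$.
Otherwise take $[a,b]=[k+1,n-k]$.
The sums are $k(k+1)$ and $k^2$, and the right-hand side is $(4n^2-1)/3$.
This proves \eqref{eq:DG}.

Now let $n=3k+2$ with $k$ even, so that $a=k+1$ and $b=2k+2$.
Place the values $b,\dots,n$ increasingly at the odd positions $1,3,\dots,2k+1$.
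Place $1,\dots,a$ increasingly at the even positions $k+2,k+4,\dots,n$, and fill the other positions arbitrarily.
This permutation has no fixed points, and $\pi(1)=b$, $\pi(n)=a$.
In each of the ranges $i\le k$, $k<i\le2k+1$ and $i>2k+1$, the three points defining $L_i$ meet the equality condition above.
Hence \eqref{eq:dual} is an equality.
\end{proof}

\appendix
\section{Appendix}

The following two lemmas pass from rankings to copulas and back.
We write $u_i:=(i-\frac12)/n$.
All constants implied by $O(\cdot)$ are absolute.

\begin{lemma}[From rankings to copulas]\label{lem:smooth}
For every $\pi\in\Sn$, there is a copula $C_\pi$ such that
\[
\lxi(C_\pi)\le\xi_n(\pi)+\frac4n,\qquad
\lxi(C_\pi^\top)\le\xi_n(\pi^{-1})+\frac4n,\qquad
|\psi(C_\pi)-\psi_n(\pi)|\le\frac4n
\]
and $\rho(C_\pi)=\rho_n(\pi)+O(1/n)$.
If $\pi_n\to C$, then $C_{\pi_n}\to C$.
\end{lemma}

\begin{proof}
Let $J$ be uniform on $\{1,\dots,n\}$ and let $Z,Z'$ be uniform on $[-\frac1n,\frac1n]$, all independent.
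Obtain $U$ from $u_J+Z$ and $V$ from $u_{\pi(J)}+Z'$ by reflecting values outside $[0,1]$ at the nearest endpoint.
On $(u_i,u_{i+1})$, each of the events $J=i$ and $J=i+1$ contributes $\frac12$ to the density of $U$.
On $(0,u_1)$ and $(u_n,1)$, the events $J=1$ and $J=n$, respectively, contribute $1$.
So $U$ is uniform, and likewise $V$.
Let $C_\pi$ be their copula.
Since $|U-u_J|\le|Z|$ and $|V-u_{\pi(J)}|\le|Z'|$, the claims on convergence and on $\rho$ follow.
As $\E|Z|=\frac1{2n}$, we also have $\bigl|\E|U-V|-D(\pi)/n^2\bigr|\le\frac1n$.

On $\{u_i<U<u_{i+1}\}$, let $\eps=1$ if $\pi(J)$ is the larger of $\pi(i)$ and $\pi(i+1)$, and let $\eps=-1$ otherwise.
Elsewhere, let $\eps$ be an independent fair sign.
Then $\eps$ is fair and independent of $U$, and Lemma~\ref{lem:sign} gives
\[
m(C_\pi)\ge\E[\eps u_{\pi(J)}]-\frac1{2n}=\frac{T(\pi)}{2n^2}-\frac1{2n}.
\]
The same bound applies to $C_\pi^\top=C_{\pi^{-1}}$.
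This proves the three inequalities with error $\frac3n$ if $\xi_n$ and $\psi_n$ are normalized by $n^2$ instead of $n^2-1$.
Since $T,D\le n(n-1)$, the change of normalization costs at most $\frac3{n(n+1)}\le\frac1n$.
\end{proof}

\begin{lemma}[From two-branch copulas to rankings]\label{lem:branch}
Let $C$ be a two-branch copula and $n\ge1$.
Put $Y_i:=f_+(u_i)$ for even $i$ and $Y_i:=f_-(u_i)$ for odd $i$.
Let $\pi(i)$ be the rank of $Y_i$, with ties broken arbitrarily.
Then $\pi(i)=nY_i+O(1)$ and, for $j=1,2$,
\[
T(\pi)=2m(C)\,n^2+O(n),\qquad\sum_{i=1}^n|\pi(i)-i|^j=n^{j+1}\,\E|U-V|^j+O(n^j).
\]
In particular, $(\xi_n,\psi_n,\rho_n)(\pi)=(\lxi,\psi,\rho)(C)+O(1/n)$ for $n\ge2$.
\end{lemma}

\begin{proof}
The sets $\{f_+\le v\}$ and $\{f_-\le v\}$ consist of at most four intervals each, and their measures add up to $2v$.
The points $u_i$ with $i$ of a given parity form a grid of spacing $2/n$.
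Hence $\#\{i\mid Y_i\le v\}=nv+O(1)$, and the same holds with strict inequality.
This gives $\pi(i)=nY_i+O(1)$.
The total variations of $f_\pm$ are bounded by an absolute constant, so
\[
\sum_{i<n}|Y_{i+1}-Y_i|=\sum_{i\le n}|f_+(u_i)-f_-(u_i)|+O(1)=n\int_0^1|f_+-f_-|+O(1).
\]
The formula for $T$ now follows from \eqref{eq:two}.
In the same way, Riemann sums over even and over odd $i$ give
\[
\sum_{i\le n}|Y_i-u_i|^j=\frac n2\sum_\pm\int_0^1|f_\pm(u)-u|^j\de u+O(1)=n\,\E|U-V|^j+O(1),
\]
which yields the second formula.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR1}
J.~Ansari and M.~Rockel.
The exact region and an inequality between Chatterjee's and Spearman's rank correlations.
arXiv:2506.15897, 2025.

\bibitem{AR2}
J.~Ansari and M.~Rockel.
The exact Spearman rho--footrule region via optimal transport with applications to finite rankings, mixability, and Chatterjee's rank correlation.
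arXiv:2608.20176, 2026.

\bibitem{BD}
A.~B\"ucher and H.~Dette.
On the lack of weak continuity of Chatterjee's correlation coefficient.
arXiv preprint, 2024.

\bibitem{Cha}
S.~Chatterjee.
A new coefficient of correlation.
\emph{J. Amer. Statist. Assoc.}, 116(536):2009--2022, 2021.

\bibitem{CH}
T.~M. Cover and P.~E. Hart.
Nearest neighbor pattern classification.
\emph{IEEE Trans. Inform. Theory}, 13(1):21--27, 1967.

\bibitem{DV}
D.~Daly and P.~Vojt\v{e}chovsk\'y.
How permutations displace points and stretch intervals.
arXiv:1509.05649.

\bibitem{DSS}
H.~Dette, K.~F. Siburg, and P.~A. Stoimenov.
A copula-based non-parametric measure of regression dependence.
\emph{Scand. J. Stat.}, 40(1):21--41, 2013.

\bibitem{DG}
P.~Diaconis and R.~L. Graham.
Spearman's footrule as a measure of disarray.
\emph{J. Roy. Statist. Soc. Ser. B}, 39(2):262--268, 1977.

\bibitem{GNB}
C.~Genest, J.~Ne\v{s}lehov\'a, and N.~Ben Ghorbal.
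Spearman's footrule and Gini's gamma: a review with complements.
\emph{J. Nonparametr. Stat.}, 22(8):937--954, 2010.

\bibitem{HKMRS}
C.~Hoppen, Y.~Kohayakawa, C.~G. Moreira, B.~R\'ath, and R.~M. Sampaio.
Limits of permutation sequences.
\emph{J. Combin. Theory Ser. B}, 103(1):93--113, 2013.

\bibitem{OR}
J.~I. Orenday Lares and M.~Rockel.
The exact region between Chatterjee's $\xi$ and Blomqvist's $\beta$.
arXiv:2606.30033, 2026.

\bibitem{Roc}
M.~Rockel.
On the exact region between Chatterjee's rank correlation and Spearman's footrule.
arXiv:2509.07232, 2025.

\bibitem{RocBlest}
M.~Rockel.
The exact region between Chatterjee's and Blest's rank correlations.
arXiv:2603.09768, 2026.

\bibitem{Zha}
Q.~Zhang.
On relationships between Chatterjee's and Spearman's correlation coefficients.
arXiv:2302.10131, 2023.

\end{thebibliography}
\end{document}
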